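# THE PROTOTYPE LOSS HAS ITS OWN ALIGNMENT–REPELLING TRADEOFF: A SHARP MUTUAL-INFORMATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The prototype loss repels the midpoints of paired image and text embeddings. It has no alignment term, yet its unconstrained population minimizer is perfectly aligned, and for this reason it has been proposed as a remedy for the modality gap. That minimizer requires infinite mutual information between the modalities. We ask what the loss prefers when they share only $I$ nats. We prove that, in every dimension and at every temperature $\tau$,
$$\mathcal L_{\rm prot}\ \ge\ -\frac{\Delta_{\rm gap}}{2\tau}-4I,$$
where $\Delta_{\rm gap}$ is the paired modality gap. The loss can therefore fall below $-4I$ only by opening a gap. Together with Jensen's inequality, this bound describes all attainable combinations of loss, alignment and information, up to a universal additive constant. For data with atomless marginals, optimal encoders into dimension $d$ have mean paired cosine $O(\tau I+\sqrt{I/d})$, up to an explicit lower-order term, and this order is attained. On data sharing one of $K$ concepts, the maximal correlation is 1 and every CLIP minimizer is perfectly aligned. On the same data, the mean paired cosine at the prototype optimum is close to zero whenever $\log K\ll\min(1/\tau,d)$ and the lower-order term is small.

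## 1 INTRODUCTION

Contrastive objectives are commonly read as a balance between aligning positive pairs and spreading embeddings over the sphere (Wang & Isola, 2020). Dufumier et al. (2023) observed that one term might do both jobs. Repelling the midpoints of positive pairs pushes them toward the unit sphere, and a midpoint lies on the sphere only when its endpoints agree.

Anonymous (2027) applies this *prototype* objective to image–text data as an alternative to CLIP (Radford et al., 2021). Above a critical temperature, its unique minimizer over all couplings is aligned and uniform. For data that cannot be perfectly aligned, that work bounds the radius of the midpoint law by the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation. This suggests that the loss aligns the modalities as far as the data allow.

Two separate encoders cannot produce an arbitrary coupling, because their outputs share no more information than their inputs. We therefore ask: **when the shared information is finite, does the prototype loss still favor alignment?**

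It does so only up to a point. Aligned embeddings can carry only shared information, so their midpoints collide often. Unaligned embeddings can use what is private to each modality to separate the midpoints. We determine the exchange rate between these two effects.

**Contributions.**

- We prove a dimension-free inequality between the prototype loss, the paired gap and mutual information, and show that it is sharp (Section 3.2).
- We extend it to account for the dimension, and determine the largest alignment that optimal encoders can have on data with a given mutual information, up to a constant factor and a lower-order term (Section 3.3).
- We give simple data on which CLIP closes the gap exactly and the prototype loss leaves it wide open (Section 4).

The main tool is an inequality for the Gaussian channel with two dependent inputs (Proposition 1). All proofs are in the appendices.

## 2 RELATED WORK

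**Prototype objectives and the modality gap.** The closest work is Anonymous (2027), which identifies the best midpoint law at each fixed gap and shows that its loss improves as the gap closes. We do not contradict those theorems, which optimize over all couplings. We show that this monotonicity fails under an information constraint, and that the HGR bound on the radius can be far from attained. For CLIP, the gap has been attributed to initialization and optimization (Liang et al., 2022), dimensional collapse (Yi et al., 2025) and low temperature (Mager et al., 2026). The gap found here occurs at the global optimum over all measurable encoders.

**Information bounds.** The population InfoNCE loss, normalized by the batch size, is at least $-I$ (Oord et al., 2018; Poole et al., 2019). That argument compares matched with mismatched pairs, whereas the prototype loss sees only sums of matched pairs. Sums of weakly dependent inputs arise for multiple-access channels, where Noorzad et al. (2016) and Kosut (2020) study how much dependence can raise the sum rate. The usual second-moment bound on that rate increases with the correlation of the inputs. Ours decreases with it at fixed mutual information.

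**Gaussian energies and Gaussian channels.** The pairwise-distance bound of Kolchinsky & Tracey (2017) implies our inequality (10) with constant 4 in place of 2. That constant would not exclude a paired cosine of $1/2$. For inputs of constant norm, the constant 2 follows from the Gaussian convexity theorem of Chen (2023). We borrow from its proof the idea of rescaling an optimal drift, and we use the entropy bound of Föllmer in the form given by Lehec (2013). Li & Zadik (2026) also derive functional inequalities from Bayesian estimation, and the preprint arXiv:2612.49174 relates integrated estimation error to entropic transport. We have not compared the latter with (10) in detail, and we claim no priority for (10).

## 3 POPULATION ANALYSIS UNDER FINITE SHARED INFORMATION

### 3.1 Preliminaries

Let $(u,v)\sim\pi$ be the image and text embeddings on $\mathbb S^{d-1}$, and let $p=(u+v)/2$. Primes denote independent copies, and $\alpha=1/\tau$. The prototype loss is
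$$\mathcal L_{\rm prot}=\log\mathbb E\,e^{-\alpha\|p-p'\|^2}.$$
We write $c=\mathbb E\langle u,v\rangle$ for the alignment, so that $\Delta_{\rm gap}=\mathbb E\|u-v\|^2=2(1-c)$. We write $\mathsf I_\pi=I(u;v)$ for the mutual information in nats. Jensen's inequality gives
$$\mathcal L_{\rm prot}\ge-2\alpha\,\mathbb E\|p\|^2=-\alpha(1+c).\tag{1}$$

The data $(X_I,X_T)$ take values in standard Borel spaces. An *encoder pair* consists of measurable maps $u=F_I(X_I)$ and $v=F_T(X_T)$. By data processing, $\mathsf I_\pi\le\mathsf I_{\rm data}:=I(X_I;X_T)$.

The infimum of the loss over encoder pairs need not be attained. We say that a property holds *at the optimum* if, for some $\epsilon>0$, it holds for every encoder pair whose loss is within $\epsilon$ of the infimum.

### 3.2 The tradeoff and its sharpness

Inequality (1) becomes less restrictive as alignment grows. Our first result goes in the opposite direction.

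**Theorem 1 (Alignment–repelling tradeoff for prototypes).** *For every $d$, every $\tau>0$ and every coupling $\pi$,*
$$\mathcal L_{\rm prot}\ \ge\ -\frac{\Delta_{\rm gap}}{2\tau}-4\,\mathsf I_\pi\ =\ -\alpha(1-c)-4\,\mathsf I_\pi.\tag{2}$$

The bounds (1) and (2) cross at $c=2\tau\mathsf I_\pi$. Averaging them gives $\mathcal L_{\rm prot}\ge-\alpha-2\mathsf I_\pi$, a counterpart of the InfoNCE bound. Up to an additive constant, (1) and (2) are the only constraints that hold across all dimensions and temperatures.

**Theorem 2 (The attainable region).** *Let $\mathcal A$ be the set of triples $(\alpha c,\ \mathsf I_\pi,\ \mathcal L_{\rm prot}+\alpha)$ over all dimensions, temperatures and couplings with $\mathsf I_\pi<\infty$. Let*
$$\mathcal C=\{(a,i,\ell):\ i\ge0,\ \ \ell\ge-a,\ \ \ell\ge a-4i\}.$$
*Then $\mathcal A\subseteq\mathcal C$, and every point of $\mathcal C$ is within $7$, in each coordinate, of a point of $\mathcal A$.*

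Since $\mathcal C$ is a cone, the constant 4 in (2) cannot be lowered, even at the price of an additive constant.

### 3.3 Alignment of optimal encoders

In high dimension, encoders that ignore the pairing already reach a loss close to $-\alpha$. By (2), any encoders that do better have $c$ at most about $4\tau\mathsf I_\pi$. To cover every dimension and temperature we need a finer bound. For $q\ge0$, define
$$G(q)=\min_{0\le r<1}\Big\{q(1-r)-\tfrac12\log(1-r^2)\Big\}.\tag{3}$$

**Theorem 3 (The tradeoff in dimension $d$).** *Let $\mathsf I_\pi<\infty$ and $0<\beta\le\alpha$. Then $\mathcal L_{\rm prot}\ge-d\,G(q)$ for both*
$$q=\frac{\alpha(1+c)}d\qquad\text{and}\qquad q=\frac\alpha\beta\left(\exp\frac{\beta(1-c)+4\mathsf I_\pi}{d}-1\right).$$

When $\mathsf I_\pi\ll\beta\ll d$, the second value is close to $\alpha(1-c)/d$, which is the first value with the sign of the alignment reversed.

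For $d\ge4$, set
$$\zeta(t)=\frac6{d-3}\log\Big(1+\frac t{d-3}\Big),\qquad\zeta=\zeta(\alpha).$$
At $d=512$ and $\tau=0.01$ we have $\zeta<0.0022$.

**Theorem 4 (Alignment at the optimum).** *Let $d\ge4$ and $\tau>0$.*

1. ***All data.*** *Suppose that $X_I$ and $X_T$ have atomless laws and that $\mathsf I_{\rm data}<\infty$. At the optimum,*
$$-\zeta\ \le\ c\ \le\ \inf_{0<\beta\le\alpha}\Big\{\frac{4\mathsf I_{\rm data}}\beta+\frac\beta{2d}\Big\}+\zeta\ \le\ \max\Big\{8\tau\mathsf I_{\rm data},\ \sqrt{8\mathsf I_{\rm data}/d}\Big\}+\zeta.\tag{4}$$

2. ***Matching examples.*** *For every $i$ with $9\le i\le\min(d,1/\tau)$, there are data with atomless marginals and $\mathsf I_{\rm data}\le i$ such that, at the optimum,*
$$c\ \ge\ \tfrac19\max\big\{\tau i,\ \sqrt{i/d}\big\}-3\zeta.$$

Thus, when $\zeta$ is small, a constant level of alignment requires shared information of order $\min(1/\tau,d)$. This holds whatever the maximal correlation of the data.

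## 4 A WORKED EXAMPLE

The *$K$-concept data* are $X_I=(S,A_I)$ and $X_T=(S,A_T)$. Here $S$ is uniform on $\{1,\dots,K\}$, the private variables $A_I,A_T$ are uniform on $[0,1]$, and all three are independent. The mutual information is $\log K$. The HGR maximal correlation is 1, and centered, perfectly aligned encoders exist. We compare the prototype loss with the population CLIP loss
$$\mathcal L_{\rm CLIP}=-\alpha c+\tfrac12\mathbb E_u\log\mathbb E_{v'}e^{\alpha\langle u,v'\rangle}+\tfrac12\mathbb E_v\log\mathbb E_{u'}e^{\alpha\langle u',v\rangle}.$$

**Corollary 5 (CLIP aligns where the prototype loss does not).** *Let $d\ge4$, $2\le K\le d+1$ and $\tau>0$. On the $K$-concept data, $\mathcal L_{\rm CLIP}$ attains its minimum, and every minimizer has $\Delta_{\rm gap}=0$. At the optimum of the prototype loss,*
$$\Delta_{\rm gap}\ge2-2\max\Big\{8\tau\log K,\ \sqrt{8\log K/d}\Big\}-2\zeta.$$

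Table 1 evaluates the first upper bound in (4) at the usual CLIP scale. A gap of 2 corresponds to pairs that are orthogonal on average.

| $K$ | CLIP: $\Delta_{\rm gap}$ | Prototype: $c$ at most | Prototype: $\Delta_{\rm gap}$ at least |
|---|---|---|---|
| 2 | 0 | 0.107 | 1.78 |
| 10 | 0 | 0.192 | 1.61 |
| 100 | 0 | 0.284 | 1.43 |
| 500 | 0 | 0.349 | 1.30 |

Table 1: Proved bounds at the optimum on the $K$-concept data, for $d=512$ and $\tau=0.01$.

## 5 CONCLUSION

Repelling midpoints removes the conflict between alignment and repulsion only when the modalities share enough information. Below the scale $\min(1/\tau,d)$, the prototype loss prefers a large paired gap, even on data that can be aligned perfectly.

Our results concern population losses and unrestricted encoders, and we report no experiments. Theorems 1 and 3 apply to any encoders, but Theorem 4 assumes atomless marginals, which idealizes discrete captions. At $d=512$ and $\tau=0.01$, the bound (4) is informative up to about 22 nats. We do not estimate the mutual information of real image–text data.

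## A THEORETICAL SETTING

### A.1 Notation

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $Z\sim\gamma$ be independent of everything else. In a relative entropy, a random vector stands for its law. For a bounded random vector $h$, put
$$\mathcal E(h)=\log\mathbb E\,e^{-\|h-h'\|^2/2},\qquad J_h(t)=I(h;\sqrt t\,h+Z).$$
With $f=\sqrt{\alpha/2}\,u$ and $g=\sqrt{\alpha/2}\,v$, we have
$$\mathcal L_{\rm prot}=\mathcal E(f+g),\qquad\mathbb E\|f\pm g\|^2=\alpha(1\pm c).\tag{5}$$

The minimizer $r=r(q)$ in (3) increases with $q$ and satisfies
$$q=\frac r{1-r^2},\qquad G(q)=\frac r{1+r}-\frac12\log(1-r^2),\qquad G'(q)=1-r.\tag{6}$$
So $G$ is increasing and concave, with $G(0)=0$. By (3), $nG(t/n)$ is nondecreasing in $n$.

### A.2 Analytic tools

**The variational inequality.** The Donsker–Varadhan inequality states that $\log\int e^F dP\ge\int F\,dQ-\mathrm{KL}(Q\|P)$. Let $h$ and $Y$ be jointly distributed, with $h$ bounded and $Y$ integrable. Taking $P$ to be the law of $h$, and $Q$ its conditional law given $Y$, gives for any $\lambda\in\mathbb R$
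$$\mathbb E_Y\log\mathbb E_{h'}e^{\langle Y,h'\rangle-\lambda\|h'\|^2}\ \ge\ \mathbb E\langle Y,h\rangle-\lambda\mathbb E\|h\|^2-I(h;Y).\tag{7}$$

**The Gaussian channel.** Let $h$ be bounded, and let $g$ be side information, possibly constant. Let $(Z_t)$ be a Brownian motion independent of $(h,g)$. Set
$$W_t=th+Z_t,\qquad\mathcal F_t=\sigma(g,\,W_s:s\le t),\qquad\hat h_t=\mathbb E[h\mid\mathcal F_t].$$
We use four classical facts.

- **(F1)** The innovation $B_t=W_t-\int_0^t\hat h_s\,ds$ is an $(\mathcal F_t)$-Brownian motion. In particular, it is independent of $g$ (Liptser & Shiryaev, 2001).
- **(F2)** $I(h;W_{[0,t]}\mid g)=I(h;W_t\mid g)=\frac12\int_0^t\mathbb E\|h-\hat h_s\|^2ds$ (Duncan, 1970). For constant $g$, this equals $J_h(t)$.
- **(F3)** If $(b_t)$ is adapted, the law of $\big(B_t+\int_0^tb_s\,ds\big)_{t\le T}$ has relative entropy at most $\frac12\int_0^T\mathbb E\|b_t\|^2dt$ with respect to Wiener measure (Lehec, 2013).
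- **(F4)** The function $t\mapsto(e^{2J_h(t)/d}-1)/t$ is nonincreasing. This is the entropy power inequality (Cover & Thomas, 2006), because $h+Z/\sqrt t$ has entropy power $e^{2J_h(t)/d}/t$.

## B THEORETICAL RESULTS FOR THE TRADEOFF

### B.1 Overview and proof strategy

The argument has four steps.

- **(S1)** Bound the information in a noisy sum $f+g$ by the size of the difference $f-g$.
- **(S2)** Bound the Gaussian energy of a vector by the information in its noisy version.
- **(S3)** Combine the two bounds.
- **(S4)** Construct couplings for which the result is tight.

### B.2 (S1) A sum–difference inequality

**Proposition 1.** *For bounded random vectors $f,g$ in $\mathbb R^d$,*
$$J_{f+g}(1)\le\tfrac12\mathbb E\|f-g\|^2+2I(f;g).$$

The idea is to observe $f$ through a Gaussian channel while knowing $g$, and then to use the resulting innovation as the noise in a channel for $g$.

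*Proof.* Assume that $\mathsf I=I(f;g)$ is finite. Put $J=I(f;f+Z\mid g)$ and $U=f+g+Z$. By the chain rule,
$$J_{f+g}(1)=I(f,g;U)=I(g;U)+J.$$
Moreover,
$$I(g;U)\le I(g;f,U)=\mathsf I+I(g;g+Z\mid f)\le\mathsf I+J_g(1),$$
where the last step uses $I(g;g+Z\mid f)\le I(f,g;g+Z)=J_g(1)$. It therefore suffices to prove
$$J+J_g(1)\le\tfrac12\mathbb E\|f-g\|^2+\mathsf I.\tag{8}$$

Run the channel of §A.2 with input $f$ and side information $g$, and set $Y=g+B_1$. By (F1), $Y$ has the law of $g+Z$. Hence
$$\mathrm{KL}(Y\|\gamma)=\tfrac12\mathbb E\|g\|^2-J_g(1).$$
Since $Y$ is $\mathcal F_1$-measurable, (F2) gives $I(f;Y)\le\mathsf I+J$. It also gives
$$\mathbb E\langle f,B_1\rangle=\mathbb E\|f\|^2-\int_0^1\mathbb E\|\hat f_t\|^2dt=\int_0^1\mathbb E\|f-\hat f_t\|^2dt=2J.$$

Let $\phi(y)=\log\mathbb E\,e^{\langle y,f\rangle-\|f\|^2/2}$. As $\int e^\phi d\gamma=1$, the Donsker–Varadhan inequality gives $\mathbb E\phi(Y)\le\mathrm{KL}(Y\|\gamma)$. Bounding $\mathbb E\phi(Y)$ from below by (7), we obtain
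$$\mathbb E\langle f,g\rangle+2J-\tfrac12\mathbb E\|f\|^2-(\mathsf I+J)\ \le\ \tfrac12\mathbb E\|g\|^2-J_g(1).$$
This rearranges to (8). □

### B.3 (S2) From information to energy

**Proposition 2.** *Let $h$ be a bounded random vector in $\mathbb R^d$, let $q>0$, and put $T=1+r(q)$. Then*
$$-\mathcal E(h)\le d\,G(q)+\frac2T\Big(J_h(T)-\frac d2\log(1+Tq)\Big).\tag{9}$$
*Letting $q\downarrow0$ gives*
$$-\mathcal E(h)\le2J_h(1).\tag{10}$$

*Proof.* Write $r=r(q)$ and $V=\mathbb E\|h\|^2$. Define
$$k_t=\frac q{1+tq},\qquad k=k_T,\qquad\theta=\frac{1-r}{1+r},\qquad\mu=\int_0^Tk_t^2\,dt.$$
From (6) and $\dot k_t=-k_t^2$, we get
$$1+Tq=\frac1{1-r},\qquad k=\frac r{1+r}=\frac{1-\theta}2=1-\frac1T,\qquad\mu=q-k=\frac{r^2}{1-r^2}=\frac{k^2}\theta.$$

*Step 1: a variational bound.* Let $\Psi(y)=\mathbb E\,e^{\langle y,h\rangle-\|h\|^2}$. Gaussian integration gives $\mathcal E(h)=\log\int\Psi^2d\gamma$. Run the channel with input $h$ and no side information. For any square-integrable, $\mathcal F_T$-measurable $Y$, the Donsker–Varadhan inequality, (7) and (F2) give
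$$\mathcal E(h)\ge2\mathbb E\langle Y,h\rangle-2V-2J_h(T)-\mathrm{KL}(Y\|\gamma).\tag{11}$$

*Step 2: the choice of $Y$.* Put $\delta_t=\hat h_t-k_tW_t$ and $Q=\int_0^T\mathbb E\|\delta_t\|^2dt$. Since $d(k_tW_t)=k_t(dB_t+\delta_t\,dt)$, we may define
$$M=kW_T+\theta\int_0^Tk_t\delta_t\,dt=\int_0^Tk_t\big(dB_t+(1+\theta)\delta_t\,dt\big),\qquad Y=M/k.$$
Without the drift in the last integral, $Y$ would have law $\mathcal N(0,\theta^{-1}\mathrm{Id})$. By (F3) and data processing, the relative entropy of $Y$ with respect to that law is at most $(1+\theta)^2Q/2$. Changing the reference measure to $\gamma$ gives
$$\mathrm{KL}(Y\|\gamma)\le\tfrac12(1+\theta)^2Q+k\,\mathbb E\|Y\|^2+\tfrac d2\log\theta.$$
Substituting into (11) and completing the square,
$$\mathcal E(h)\ge\Big(\frac1k-2\Big)V-\frac1k\mathbb E\|h-M\|^2-\frac{(1+\theta)^2}2Q-2J_h(T)-\frac d2\log\theta.\tag{12}$$

*Step 3: the error of $M$.* Let $n(t)=\mathbb E\|h-k_tW_t\|^2$. Since $1-k(T-t)=k/k_t$,
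$$\mathbb E[h-kW_T\mid\mathcal F_t]=\big(1-k(T-t)\big)\hat h_t-kW_t=\frac k{k_t}\,\delta_t.$$
By Cauchy–Schwarz, $\mathbb E\|\int_0^Tk_t\delta_t\,dt\|^2\le\mu Q$. Expanding the square therefore gives
$$\mathbb E\|h-M\|^2\le n(T)-2\theta kQ+\theta k^2Q.$$
After substitution into (12), the coefficient of $Q$ is $2\theta-\theta k-(1+\theta)^2/2=-k$. Thus
$$\mathcal E(h)\ge\Big(\frac1k-2\Big)V-\frac{n(T)}k-kQ-2J_h(T)-\frac d2\log\theta.\tag{13}$$

*Step 4: evaluation.* Write $V=dq+\eta q^2$ with $\eta\in\mathbb R$. Then
$$n(t)=(1-tk_t)^2V+d\,t\,k_t^2=d\,k_t+\eta k_t^2.$$
By orthogonality, $\mathbb E\|\delta_t\|^2=n(t)-\mathbb E\|h-\hat h_t\|^2$. So (F2) gives
$$Q=d\log(1+Tq)+\eta\mu-2J_h(T).$$
We have $(1/k-2)q=1-k$. The coefficient of $\eta$ in (13) is therefore
$$(1-k)q-k(1+\mu)=\frac{q}{1+r}-\frac r{(1+r)(1-r^2)}=0.$$
What remains is
$$-\mathcal E(h)\le\frac2TJ_h(T)+d\Big[k-k\log(1-r)+\frac12\log\theta\Big].$$
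By (6), the bracket equals $G(q)-T^{-1}\log(1+Tq)$. This proves (9). Since $J_h$ is continuous by (F2), (10) follows. □

### B.4 (S3) Proofs of Theorems 1 and 3

*Proof of Theorem 1.* By (5), (10) and Proposition 1,
$$-\mathcal L_{\rm prot}\le2J_{f+g}(1)\le\mathbb E\|f-g\|^2+4\mathsf I_\pi=\alpha(1-c)+4\mathsf I_\pi.\qquad\square$$

*Proof of Theorem 3.* Let $h=f+g$. Suppose that
$$J_h(s)\le\tfrac d2\log(1+sq)\quad\text{for some }s\in(0,1].$$
By (F4), the same inequality holds with $s$ replaced by $T\ge1$. Then (9) gives $-\mathcal E(h)\le dG(q)$. The case $q=0$ follows by taking a limit.

For the first value of $q$, the supposition holds with $s=1$, by (5) and the capacity bound $J_h(1)\le\frac d2\log(1+\mathbb E\|h\|^2/d)$.

For the second value, take $s=\beta/\alpha$. Proposition 1, applied to $\sqrt s\,f$ and $\sqrt s\,g$, gives
$$J_h(s)\le\tfrac12\beta(1-c)+2\mathsf I_\pi=\tfrac d2\log(1+sq).\qquad\square$$

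### B.5 (S4) Proof of Theorem 2

The inclusion $\mathcal A\subseteq\mathcal C$ restates (1) and (2). For the converse, we first approximate the ray through $(2,1,-2)$, on which both inequalities are tight.

*A sparse coupling.* Fix an integer $z\ge2$, and put $n=z^3$, $K=z^4$ and $\alpha=2n\log z$. Let $X$ be uniform on $\{1,\dots,K\}^n$, and let $S$ be an independent uniform position in $\{1,\dots,n\}$. Set $Y_S=X_S$, and draw the other symbols of $Y$ independently and uniformly. In dimension $nK$, take
$$u=n^{-1/2}(e_{X_1},\dots,e_{X_n}),\qquad v=n^{-1/2}(e_{Y_1},\dots,e_{Y_n}).$$
Denote the resulting triple by $(a_0,i_0,\ell_0)$.

Let $N(x,y)$ count the positions where $x$ and $y$ agree. Then $N(X,Y)\ge1$ and $\mathbb EN(X,Y)\le1+1/z$. Also $\alpha\langle u,v\rangle=2N(X,Y)\log z$. The density of $(X,Y)$ with respect to the product of its marginals is $KN/n=zN$. Hence
$$2\log z\le a_0\le2\log z+1,\qquad\log z\le i_0\le\log(z+1).$$

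Expanding $\|p-p'\|^2$ and using $N(X,Y),N(X',Y')\ge1$ gives
$$e^{\ell_0}\le z^{-2}\,\mathbb E\,z^{N(X,X')+N(X,Y')+N(Y,X')+N(Y,Y')}.$$
Given $S$ and $S'$, the expectation factors over positions. There are three cases.

- At a position outside $\{S,S'\}$, the four symbols are independent, and the four comparisons form a 4-cycle. Any $j\le3$ specified agreements have probability $K^{-j}$, and all four have probability $K^{-3}$. Expanding $\prod(1+(z-1)\mathbf 1_{\rm agree})$ bounds the factor by $(1+z/K)^4+z^4/K^3\le(1+1/n)^5$.
- At a position equal to exactly one of $S$ and $S'$, the factor is at most $(1+z^2/K)^2\le2$.
- At a position equal to both, the factor is at most $1+z^4/K=2$.

Thus $e^{\ell_0}\le4e^5z^{-2}$. Together with $\ell_0\ge-a_0$, this gives
$$-2\log z-1\le\ell_0\le-2\log z+7.$$

*Filling the cone.* Given $(a,i,\ell)\in\mathcal C$, take $z=\lfloor e^i\rfloor+1$, so that $0\le\log z-i\le\log2$. Then $(a_0,i_0,\ell_0)$ is within 7 of $(2i,i,-2i)$ in each coordinate.

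The numbers $b_1=(a+\ell)/2$ and $b_2=(\ell-a+4i)/2$ are nonnegative. At inverse temperature $\tilde\alpha=\alpha+b_1+b_2$, use the unit vectors
$$\tilde u=\tilde\alpha^{-1/2}\big(\sqrt\alpha\,u,\sqrt{b_1},\sqrt{b_2}\big),\qquad\tilde v=\tilde\alpha^{-1/2}\big(\sqrt\alpha\,v,\sqrt{b_1},-\sqrt{b_2}\big).$$
The loss and the mutual information are unchanged. The triple therefore moves by $(b_1-b_2,\,0,\,b_1+b_2)=(a-2i,\,0,\,\ell+2i)$, and ends within 7 of $(a,i,\ell)$. □

## C THEORETICAL RESULTS FOR OPTIMAL ENCODERS

### C.1 Encoders that ignore the pairing

Let $\sigma_m$ be the uniform law on $\mathbb S^{m-1}$, and let $\Phi_m(t)=\mathbb E\,e^{t\omega_1}$ for $\omega\sim\sigma_m$. Then
$$\mathbb E\,e^{-t\|\omega-\omega'\|^2/2}=e^{-t}\Phi_m(t),$$
which decreases in $t$. The next lemma is an integrated form of a Bessel-ratio bound of Amos (1974).

**Lemma 1.** *For $m\ge2$ and $t>0$, we have $t-\log\Phi_m(t)>(m-1)\,G\big(t/(m-1)\big)$.*

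*Proof.* The function $x\mapsto\Phi_m(\|x\|)=\mathbb Ee^{\langle x,\omega\rangle}$ equals its own Laplacian, so $\Phi_m''+\frac{m-1}t\Phi_m'=\Phi_m$. Let $\rho=\Phi_m'/\Phi_m\in(0,1)$. Its derivative is the variance of an exponential tilt of $\omega_1$. Hence
$$0<\rho'=1-\rho^2-\frac{m-1}t\rho.$$
By (6), this means $\rho(t)<r(t/(m-1))$, that is, $1-\rho(t)>G'(t/(m-1))$. Integrating from 0 gives the claim. □

**Lemma 2.** *Let $d\ge4$, and let $X_I,X_T$ have atomless laws. At the optimum,*
$$-\mathcal L_{\rm prot}>(d-3)\,G\big(\alpha/(d-3)\big).$$

*Proof.* Let $m=\lfloor d/2\rfloor$. Take $u$ and $v$ independent and uniform on the unit spheres of two orthogonal $m$-dimensional subspaces. By Lemma 1, the loss $\mathcal L^\perp$ of this coupling satisfies
$$-\mathcal L^\perp=\alpha-2\log\Phi_m(\alpha/2)>(2m-2)\,G\Big(\frac\alpha{2m-2}\Big)\ge(d-3)\,G\Big(\frac\alpha{d-3}\Big).$$

It remains to approach $\mathcal L^\perp$ by encoders. Partition each input space into $n$ cells of probability $1/n$, and assign to each cell an independent uniform point of the corresponding sphere. With probability at least $1-2/n$, two independent data pairs fall in different cells in both modalities. On that event, their four embeddings are independent. The average of $e^{\mathcal L_{\rm prot}}$ over assignments is therefore at most $e^{\mathcal L^\perp}+2/n$. Letting $n\to\infty$ shows that the infimum over encoder pairs is at most $\mathcal L^\perp$. □

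**Lemma 3.** *Let $d\ge4$, $t>0$ and $q\ge0$. If $dG(q)\ge(d-3)G(t/(d-3))$, then $q\ge\frac td\big(1-\zeta(t)\big)$.*

*Proof.* Put $q_0=t/d$, $q_1=t/(d-3)$ and $r_j=r(q_j)$. Use $r_1$ as a competitor in (3). Since $(1-r_1^2)^{-1}=1+r_1q_1$,
$$dG(q_0)\le(d-3)G(q_1)+\tfrac32\log(1+r_1q_1).$$
By concavity, $G(q)\le G(q_0)+(1-r_0)(q-q_0)$. With the hypothesis, these give
$$d(1-r_0)q_0\,(1-q/q_0)\le\tfrac32\log(1+r_1q_1).$$
By (6), $(1-r_0)q_0\ge r_0/2$, and $dr_0=t(1-r_0^2)\ge t(1-r_1^2)=(d-3)r_1$. Hence
$$1-\frac q{q_0}\le\frac3{d-3}\cdot\frac{\log(1+r_1q_1)}{r_1}.$$
The last fraction is at most $2\log(1+q_1)$. For $q_1\le1$, this holds because the fraction is at most $q_1$. For $q_1>1$, it holds because $r_1>1/2$. □

### C.2 Proof of Theorem 4, part 1

By Lemma 2, Theorem 3 and Lemma 3, both values of $q$ in Theorem 3 are at least $\alpha(1-\zeta)/d$ at the optimum. The first value gives $c\ge-\zeta$.

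The upper bound is trivial if $\zeta\ge1$. Otherwise, the second value and the inequality $\log(1+y)\ge y-y^2/2$ give
$$\frac{\beta(1-c)+4\mathsf I_\pi}d\ge\log\Big(1+\frac{\beta(1-\zeta)}d\Big)\ge\frac{\beta(1-\zeta)}d-\frac{\beta^2}{2d^2}.$$
Thus $c\le4\mathsf I_{\rm data}/\beta+\beta/(2d)+\zeta$ for every $\beta\in(0,\alpha]$. The last bound in (4) follows by taking $\beta=\min\{\alpha,\sqrt{8d\,\mathsf I_{\rm data}}\}$, or by letting $\beta\downarrow0$ if $\mathsf I_{\rm data}=0$. □

### C.3 Proof of Theorem 4, part 2

Note that $d\ge9$ and $\tau i=\sqrt{\tau^2id}\,\sqrt{i/d}$.

**Case 1: $\tau^2id<18$.** Let $c_0=\frac12\sqrt{i/d}$. Then $\frac19\max\{\tau i,\sqrt{i/d}\}\le c_0\le\frac12$. Let the data law be $\sigma_d\otimes\sigma_d$ conditioned on $\langle x,y\rangle\ge c_0$. Its marginals are uniform, and $\mathsf I_{\rm data}=-\log\mathbb P(\omega_1\ge c_0)$ for $\omega\sim\sigma_d$.

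The density of $\omega_1$ is $(1-s^2)^{(d-3)/2}$ divided by a constant that is at most $\sqrt{2\pi/(d-3)}$. On the interval $[c_0,c_0+d^{-1/2}]\subseteq[0,5/6]$, we have $1-s^2\ge e^{-2s^2}$. Integrating over this interval gives
$$\mathsf I_{\rm data}\le\big(\tfrac12\sqrt i+1\big)^2+\tfrac12\log\frac{2\pi d}{d-3}\le\big(\tfrac12\sqrt i+1\big)^2+2\le i.$$

With the identity encoders, the midpoint law is a mixture of uniform laws on spheres of squared radius at least $(1+c_0)/2$. The Gaussian kernel is positive definite, so the energy is convex in the law. Put $t_0=\alpha(1+c_0)$. By Lemma 1,
$$-\mathcal L_{\rm prot}\ge t_0-\log\Phi_d(t_0)>(d-3)\,G\big(t_0/(d-3)\big).$$
The strict inequality between the two ends therefore also holds at the optimum. Theorem 3 and Lemma 3 then give $1+c\ge(1+c_0)(1-\zeta(t_0))$. By concavity, $\zeta(t_0)\le\frac32\zeta$, so $c\ge c_0-3\zeta$.

**Case 2: $\tau^2id\ge18$.** Use the $K$-concept data with $K=\lfloor e^i\rfloor$. Put $m=\lfloor d/3\rfloor\ge d/4$ and $w=\frac\tau2\log K\le\frac12$. Generate $\omega_I,\omega_T\sim\sigma_m$ from the private variables $A_I,A_T$. For $\xi_1,\dots,\xi_K\in\mathbb S^{m-1}$, set
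$$u=\big(\sqrt w\,\xi_S,\ \sqrt{1-w}\,\omega_I,\ 0\big),\qquad v=\big(\sqrt w\,\xi_S,\ 0,\ \sqrt{1-w}\,\omega_T\big),$$
padding with zeros if necessary.

The energy factors over the three blocks. We use the bound $\log\Phi_m(t)\le t^2/(2m)$ (Anonymous, 2027, Proposition 4). For independent uniform $\xi_j$, the factor of the first block has mean at most
$$\frac1K+e^{-2\alpha w}\Phi_m(2\alpha w)\le2e^{-2\alpha w+2\alpha^2w^2/m}.$$
Fix points $\xi_j$ that meet this bound. Each of the other blocks contributes $e^{-t}\Phi_m(t)$ with $t=\alpha(1-w)/2$. Therefore
$$\mathcal L_{\rm prot}\le-\alpha(1+w)+\log2+\frac{\alpha^2}m\Big(2w^2+\frac{(1-w)^2}4\Big)\le-\alpha-\frac i2+\frac32\log2+\frac{9\alpha^2}{4d}.$$
Here $\frac32\log2<i/8$ and $9\alpha^2/(4d)\le i/8$. So $\mathcal L_{\rm prot}<-\alpha-i/4$ for these encoders, and hence at the optimum. By (1), $c>\tau i/4$. Since $\tau i\ge\sqrt{i/d}$ in this case, the claim follows. □

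### C.4 Proof of Corollary 5

The statement for the prototype loss is (4) with $\mathsf I_{\rm data}=\log K$. For CLIP, we adapt the Jensen argument for simplex optimality (Lu & Steinerberger, 2022).

Let $\bar u_j=\mathbb E[u\mid S=j]$ and $\bar v_j=\mathbb E[v\mid S=j]$. By conditional independence, $c=\frac1K\sum_j\langle\bar u_j,\bar v_j\rangle$. Put $\kappa=c-\langle\mathbb Eu,\mathbb Ev\rangle$. The average of $\langle\bar u_j,\bar v_l-\bar v_j\rangle$ over $j\ne l$ is $-\kappa K/(K-1)$. Convexity of the exponential and of log-sum-exp gives
$$-\alpha c+\mathbb E_u\log\mathbb E_{v'}e^{\alpha\langle u,v'\rangle}\ \ge\ \frac1K\sum_j\log\Big(\frac1K\sum_le^{\alpha\langle\bar u_j,\bar v_l-\bar v_j\rangle}\Big)\ \ge\ \log\frac{1+(K-1)e^{-\alpha\kappa K/(K-1)}}K.$$
The same bound holds with the modalities exchanged, so it holds for $\mathcal L_{\rm CLIP}$. It is strictly decreasing in $\kappa$.

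By Cauchy–Schwarz,
$$\kappa\le\sqrt{(1-\|\mathbb Eu\|^2)(1-\|\mathbb Ev\|^2)}\le1,$$
and $\kappa=1$ forces $\mathbb Eu=\mathbb Ev=0$ and $c=1$. Since $K\le d+1$, both encoders can map $S$ to the vertices of the same centered regular simplex, and this attains the bound with $\kappa=1$. So the minimum is attained, and every minimizer has $c=1$, that is, $\Delta_{\rm gap}=0$. □
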